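# Exactly Unbiased Vote-and-Average Estimation for Distributed High-dimensional Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse quantile regression on $L$ machines with $n$ observations each is often carried out by voting on the variables and averaging the local fits. Averaging does not reduce bias, which restricts both $L$ and the number $s$ of active variables. For errors independent of the covariates, we construct a local estimator of the slopes that is exactly unbiased in finite samples, without symmetry of the errors or the design. Given a consistent local selector, one message of $s$ coefficients per machine yields the oracle property at rate $\sqrt{nL}$, for every $L$ and every $s=o(n)$. The limiting variance can be that of the pooled oracle quantile estimator, or the smaller Cramér–Rao bound for the unknown error law. We also show that $s=o(n)$ is necessary for an averaging rule to attain this bound for all $L$.

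**Keywords:** adaptive estimation, distributed algorithm, high-dimensional quantile regression, oracle property, unbiased estimation.

## 1 Introduction

Large high-dimensional samples are often stored on many machines. Quantile regression suits such data because it tolerates skewed and heavy-tailed errors. The cheapest analysis divides $N=nL$ observations among $L$ machines, fits a sparse model on each, and combines the results by a vote and an average [7].

Zhang, Tang, Jiang, Jiang and Liu (2023) [23] study this scheme when the error law does not depend on the covariates. Their Theorems 4 and 5 state that the vote recovers the $s$ active variables and that the average has an oracle normal limit. They require a continuously differentiable error density and, for well-conditioned designs, $s^4(\log n)^4=o(n)$. The limit is printed with the factor $\sqrt n$. Their argument averages $L$ independent local limits, so it gives the factor $\sqrt N$, for fixed $L$.

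The obstacle to large $L$ is bias. For example, take median regression with an intercept, one Bernoulli$(1/4)$ covariate and standard exponential errors. The median of $k$ such errors has mean $\log 2+1/(2k)+O(k^{-2})$. The local slope therefore has bias $\{4/3+o(1)\}/n$, and the oracle limit fails unless $L=o(n)$.

In fixed dimension, Volgushev, Chao and Cheng (2019) [21] prove that $L=o(\sqrt N/\log N)$ suffices for averaging regression quantiles and that $L=o(\sqrt N)$ is necessary. Resampling reduces the bias for smooth losses but does not remove it [24]. The methods in [5, 6, 18, 22] admit more machines by communicating over several rounds. Chang, Jiang, Yang and Zhou (2026) [4] use a signed vote and then average debiased local fits. They allow weak signals, but their sufficient condition for local normality entails $s^{12}=o(n)$.

Bias also restricts the dimension on a single machine. For general designs, smoothed quantile regression is asymptotically normal when $s^{8/3}=o(N)$ [12]. In larger dimensions, limits for M-estimators generally need symmetry or an unknown centring [15, 16].

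We remove the bias exactly. Our contributions are as follows.

1. We turn any regression-equivariant estimator with a finite mean into an exactly unbiased estimator of the slopes (Theorem 1).

2. We strengthen Theorems 4 and 5 of [23]. The $\sqrt N$ oracle limit holds for arbitrary $L$ and for $s=o(n)$, after one round of $s$ coefficients per machine. The error distribution need only be differentiable at the target quantile. A second version attains the Cramér–Rao bound without knowing the error law (Theorems 2 and 3).

3. We show that no weighted averaging rule attains this bound for all $L$ unless $s=o(n)$ (Theorem 4).

The closest work on unbiasedness is Andrews (1986) [1], which treats robust and adaptive estimators under symmetric errors. Nonlinear unbiased estimators under i.i.d. errors are discussed in [17]. We know of no earlier estimator that is both exactly unbiased and efficient without symmetry. Our enlarged design is related to those used for exact permutation tests [11, 14]. We also use adaptive one-step estimation [2], score estimation by integration by parts [8], and leave-one-out expansions [9].

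The results concern slopes and require errors independent of the covariates, as in [5, 23]. Heteroscedastic errors, which [4, 18, 21, 22] allow, are not covered; Section 3.4 explains why. We also assume sub-Gaussian active covariates and an error moment of some positive order, which [23] does not.

Section 2 describes the method, Section 3 gives the theory, and Section 4 concludes. The longer proofs are in the Appendix.

## 2 Methodology

### 2.1 An unbiased estimator based on placebo regressors

We observe i.i.d. pairs $(Y_i,X_i)\in\mathbb R\times\mathbb R^p$ with

$$Y_i=\alpha+X_i^\top\beta^*+\varepsilon_i,\qquad \varepsilon_i\sim F\ \text{independent of }X_i. \tag{1}$$

Thus $Q_\tau(Y\mid X)=\alpha+q+X^\top\beta^*$, where $q=F^{-1}(\tau)$. This is the model of [23, Section 2.1], with an intercept allowed. Let $S$ be the support of $\beta^*$ and $s=|S|\ge1$.

Put $\rho(u)=\sqrt{1+u^2}$ and $\chi=\rho'$. Then $\chi'>0$ and $|\chi|,\chi',|\chi''|\le1$. By shifting $\alpha$, we may assume $E\chi(\varepsilon)=0$.

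Suppose a machine has restricted the covariates to a set $A\supseteq S$. Divide its observations into $K\ge2$ groups of equal size, and write $(Y_{ki},X_{ki})$ for observation $i$ of group $k$. Form one design matrix $Z$ with rows

$$z_i^\top=(1,X_{1i}^\top,\ldots,X_{Ki}^\top).$$

The response vector of group $k$ satisfies $\mathbf y_k=Z\gamma_k+\boldsymbol\varepsilon_k$. Here $\gamma_k$ has intercept $\alpha$, has $\beta_A^*$ in block $k$, and is zero elsewhere. The covariates of the other groups serve as placebos.

Let $T$ be equivariant, meaning $T(\mathbf y+Z\gamma)=T(\mathbf y)+\gamma$. Let $\Pi_k$ extract block $k$, and define

$$\tilde\beta=\sum_{k=1}^K B_kT(\mathbf y_k),\qquad B_k=\frac1K\Pi_k-\frac1{K(K-1)}\sum_{k'\ne k}\Pi_{k'}. \tag{2}$$

Since $\sum_kB_k\gamma_k=\beta_A^*$,

$$\tilde\beta-\beta_A^*=\sum_kB_kT(\boldsymbol\varepsilon_k),\qquad \sum_kB_k=0. \tag{3}$$

All $K$ regressions have the same design and the same error law. They therefore have the same bias, which cancels in (3).

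### 2.2 The distributed algorithm

Put

$$n_0=\lfloor n/K\rfloor,\qquad m_0=\lfloor n/K^2\rfloor,\qquad m=\lfloor(n-n_0)/K\rfloor-m_0.$$

Let $\mathcal P=\{1,\ldots,m_0\}$ and $\mathcal Q=\{m_0+1,\ldots,m_0+m\}$, and fix $\zeta>0$. Each machine $l$ performs Steps 1–4.

**Algorithm 1: Unbiased vote and average**

**Step 1: Select variables.** Obtain a set $\hat S_l$ from a preliminary sample of $n_0$ observations, and discard the other covariates.

**Step 2: Choose a score.** Compute a bounded function $\hat\phi$ from the same sample, as in Section 2.3.

**Step 3: Form and check the design.** From the remaining observations, form $K$ groups of size $m_0+m$ and the matrix $Z$. Check that:

- for each of $\mathcal P$ and $\mathcal Q$, the centred Gram matrix of the nonconstant columns has all eigenvalues at least $n^{-\zeta}$;
- every leverage of the submatrix $Z_{\mathcal P}$ is at most $1/K$.

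If the check fails, send only $\hat S_l$.

**Step 4: Estimate.** With $\Omega=\sum_{i\in\mathcal Q}z_iz_i^\top$, define the equivariant maps

$$b(\mathbf y)=\arg\min_\theta\sum_{i\in\mathcal P}\rho(y_i-z_i^\top\theta),\qquad T(\mathbf y)=b(\mathbf y)+\Omega^{-1}\sum_{i\in\mathcal Q}z_i\hat\phi\{y_i-z_i^\top b(\mathbf y)\}. \tag{4}$$

Send $\hat S_l$ and the vector $\tilde\beta_l$ given by (2).

**Step 5: Vote and average.** The centre lets $\hat S$ contain the variables chosen by more than half of the machines. It defines $\hat\beta_{\hat S}$ as the average of the received $\tilde\beta_l$ with $\hat S_l=\hat S$, and sets the other coordinates to zero. An empty average is zero.

### 2.3 Data-driven scores

Fit the selected model, with an intercept, to the preliminary sample under the loss $\rho$. Let $\hat E g$ be the average of a function $g$ over the residuals, and write $E_Fg=\int g\,dF$. We consider two scores.

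**Quantile score (Q).** Fix a $C^2$ distribution function $\Lambda$ supported on $[-1,1]$. Let $h=K^{-1/4}$ and let $\hat q$ be the empirical $\tau$-quantile of the residuals. Set

$$\ell(u)=\frac1h\Lambda'\Big(\frac{u-\hat q}h\Big),\qquad \hat\phi(u)=\frac{\Lambda\{(u-\hat q)/h\}-(1-\tau)}{\max(h,\hat E\ell)}.$$

**Efficient score (E).** Let $\Phi_K$ contain the $C^2$ functions that vanish outside $[-K,K]$ and satisfy $|\phi|,|\phi'|,|\phi''|\le K$. Choose $\hat\phi\in\Phi_K$ measurably to minimize, within $1/K$, the convex criterion

$$\hat E\phi^2+K^2(\hat E\phi'-1)^2. \tag{5}$$

## 3 Theoretical Results

Limits are taken as $n\to\infty$. The law $F$ and the level $\tau$ are fixed, while $p,s,L,K,\beta^*$ and the design law may vary. The constants $c,C>0$ may depend on $F$, $\tau$, $\Lambda$ and the constants in the conditions, but never on $L$.

**Condition 1.** $E|\varepsilon|^\nu<\infty$ for some $\nu>0$. For score Q only, $F$ has a positive derivative $f(q)$ at $q$.

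**Condition 2.** The eigenvalues of $\Sigma=\operatorname{Cov}(X_S)$ lie in $[n^{-\zeta},n^\zeta]$. The vector $x=\Sigma^{-1/2}(X_S-EX_S)$ satisfies $Ee^{v^\top x}\le e^{C_0\|v\|^2}$ for all $v$.

**Condition 3.** $K\to\infty$ and $K^{11}s/n\to0$.

**Condition 4.** $\pi_n=P(\hat S_1\ne S)\to0$.

Condition 1 admits Cauchy errors. A sequence $K$ satisfying Condition 3 exists exactly when $s=o(n)$. Condition 4 is the local consistency on which the proof of [23, Theorem 4] rests, here at sample size $n_0$. Any selector may be used, including the following one.

**Proposition 1.** *Suppose $p\ge2$, $\operatorname{Cov}(X)\succeq c_0I$, and $Ee^{v^\top(X-EX)}\le e^{C_0\|v\|^2}$ for all $v$. On the preliminary sample, minimize*

$$n_0^{-1}\sum_i\rho(Y_i-a-X_i^\top\beta)+\lambda\|\beta\|_1,\qquad \lambda=K\sqrt{(\log p)/n},$$

*and keep the coordinates exceeding $t_n$ in absolute value. If $K\to\infty$, $\lambda\sqrt s=o(t_n\wedge1)$ and $\beta_{\min}:=\min_{j\in S}|\beta_j^*|\ge2t_n$, then Condition 4 holds.*

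For such designs, Conditions 3 and 4 can therefore be met whenever $s\log p/n=o(\beta_{\min}^2\wedge1)$.

### 3.1 Exact unbiasedness

**Theorem 1.** *In model (1), fix the design and a set $A\supseteq S$. If $T$ is equivariant and $E\|T(\boldsymbol\varepsilon_1)\|<\infty$, then the estimator (2) satisfies $E\tilde\beta=\beta_A^*$.*

*In particular, suppose $E|\varepsilon|^\nu<\infty$ and $K\ge4\lceil4/\nu\rceil$. Whenever $\hat S_l\supseteq S$ and the check in Step 3 is passed,*

$$E(\tilde\beta_l\mid\text{preliminary sample, all covariates})=\beta^*_{\hat S_l}.$$

*Proof.* The vectors $T(\boldsymbol\varepsilon_k)$ are identically distributed, so (3) gives the first claim. For the second, the conditioning fixes $Z$ and $\hat\phi$ and leaves the group errors i.i.d. The correction in (4) is bounded, and $b(\boldsymbol\varepsilon_1)$ is integrable by Lemma 1. ∎

### 3.2 Mean-square expansion of the local estimator

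Let $\mathcal I(F)=\int f'^2/f$ if $F$ has an absolutely continuous density $f$, and let $\mathcal I(F)=\infty$ otherwise. Define $\phi_*$ and $\sigma^2=E_F\phi_*^2$ as follows.

| Score | $\phi_*(u)$ | $\sigma^2$ |
|---|---|---|
| Q | $(\tau-\mathbf 1\{u\le q\})/f(q)$ | $\tau(1-\tau)/f(q)^2$ |
| E | $-f'(u)/\{f(u)\mathcal I(F)\}$ | $1/\mathcal I(F)$ |

For score E with $\mathcal I(F)=\infty$, take $\phi_*=0$ and $\sigma^2=0$. In every case $E_F\phi_*=0$.

Let $W_l$ indicate that $\hat S_l=S$ and that machine $l$ passes the check. Put

$$\xi_l=\frac1n\sum_{i\text{ on machine }l}x_i\phi_*(\varepsilon_i),\qquad \eta_l=W_l\Sigma^{1/2}(\tilde\beta_l-\beta_S^*)-\xi_l,$$

where the first term of $\eta_l$ is zero if $W_l=0$.

**Theorem 2.** *Under Conditions 1–4, $EW_1\to1$, $E\eta_1=0$ for all large $n$, and*

$$\sup_{\|a\|=1}nE(a^\top\eta_1)^2\to0.$$

### 3.3 Asymptotic properties of the final estimator

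**Theorem 3 (Oracle property for any number of machines).** *Assume Conditions 1–4, and let $L=L_n\ge1$ be arbitrary. Then:*

*(i) $P(\hat S\ne S)\le(4\pi_n)^{L/2}\to0$.*

*(ii) For matrices $C_n$ with a fixed number of rows and $C_nC_n^\top\to G$,*

$$\sqrt N\,C_n\Sigma^{1/2}(\hat\beta_S-\beta_S^*)\xrightarrow{d}\mathcal N(0,\sigma^2G).$$

*Proof.* As in [23], the vote can fail only if at least half of the machines select a wrong set. This has probability at most $2^L\pi_n^{L/2}$, which proves (i).

Let bars denote averages over all $L$ machines. Since $E(1-\bar W)\to0$, we have $\bar W\to1$ in probability. When $\hat S=S$ and $\bar W>0$,

$$\Sigma^{1/2}(\hat\beta_S-\beta_S^*)=(\bar\xi+\bar\eta)/\bar W.$$

The $\eta_l$ are independent with mean exactly zero. Hence, whatever the value of $L$,

$$NE(a^\top\bar\eta)^2=nE(a^\top\eta_1)^2\to0$$

uniformly over unit vectors $a$.

Finally, $\bar\xi=N^{-1}\sum_{i=1}^Nx_i\phi_*(\varepsilon_i)$. The variables $(a^\top x)^2\phi_*^2(\varepsilon)$ are uniformly integrable, by independence and Condition 2. The Lindeberg theorem and the Cramér–Wold device give (ii). ∎

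With score Q, the matrix $\sigma^2\Sigma^{-1}$ is the oracle covariance $V_{(s)}$ of [23]. With score E, it is the Cramér–Rao bound for the pooled sample when both $S$ and $F$ are known.

Score E is never worse than score Q. If $\mathcal I(F)<\infty$, then

$$f(q)=E\big[(\mathbf 1\{\varepsilon\le q\}-\tau)f'(\varepsilon)/f(\varepsilon)\big]\le\sqrt{\tau(1-\tau)\mathcal I(F)},$$

with equality only for asymmetric Laplace errors. If $\mathcal I(F)=\infty$, as for exponential errors, each standardized contrast has error $o_p(N^{-1/2})$.

### 3.4 Sharpness

Consider any rule in which each machine computes the same function $(W_l,U_l)$ of its data, with $W_l$ scalar, and the centre reports $\check\beta=\sum_lW_lU_l/\sum_lW_l$. Assume that $W_1$ and $W_1U_1$ are square integrable and that $EW_1\ne0$.

**Theorem 4.** *Fix $n>s$ and let $S$ be known. Let $X_S\sim\mathcal N(\mu,\Sigma)$ and $\varepsilon\sim\mathcal N(0,1)$. Suppose that $\check\beta$ is consistent as $L\to\infty$ on an open set of parameters $(\alpha,\beta_S^*,\mu,\Sigma)$. Then, on that set, $\sqrt N\,a^\top(\check\beta-\beta_S^*)$ has a normal limit with variance at least*

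$$\frac n{n-s}\,a^\top\Sigma^{-1}a.$$

The efficient variance here is $a^\top\Sigma^{-1}a$. The condition $s=o(n)$ in Theorem 3 therefore cannot be weakened, even if the machines know $S$ and $F$.

Nor can such a rule be consistent for the quantile intercept over all error laws. Let the error distribution be $(1-t)u+tu^2$ on $[0,1]$, for $0<t<1$. The limit $E(W_1U_1)/EW_1$ is a rational function of $t$. The quantile is not, since $(1-t)^2+4t\tau$ is not the square of a polynomial. Giving this error law to only one level of a binary covariate shows the same for slopes under heteroscedasticity.

## 4 Conclusion

Placebo regressors remove the bias of a local fit exactly, at an asymptotically negligible cost in variance. Voting and averaging then attain the oracle limit, and the information bound, for any number of machines and the full range $s=o(n)$. Selection still requires signals that one machine can detect. The constants and the growth of $K$ have not been optimized, and we have not studied numerical performance.

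## A Technical Proofs

### A.1 Lemmas and Proofs

For rows $z_1,\ldots,z_M\in\mathbb R^d$, put $\mathcal L_0(\theta)=\sum_{i=1}^M\rho(\varepsilon_i-z_i^\top\theta)$. For $j\ge1$, let $\mathcal L_j$ omit the $j$th term. Let $\delta_j$ minimize $\mathcal L_j$, for $0\le j\le M$.

**Lemma 1.** *Let $J=\lceil4/\nu\rceil$. If the fixed matrix $Z$ with these rows has rank $d$ and leverages at most $1/(4J)$, then $E\|Z\delta_j\|_1^4\le CM^{4+J}$ for $0\le j\le M$.*

*Proof.* Put $t=Z\delta_j$. The leverage bound gives

$$4J\|t\|_\infty^2\le\|t\|_2^2\le\|t\|_1\|t\|_\infty.$$

Let $\varepsilon_*$ be the $J$th largest $|\varepsilon_i|$. Let $I$ contain the indices of the $J-1$ largest, together with $j$ if $j\ge1$. Then $\sum_{i\in I}|t_i|\le\|t\|_1/4$.

The difference $\rho(\varepsilon_i-t_i)-\rho(\varepsilon_i)$ is always at least $-|t_i|$. For $i\notin I$, it is at least $|t_i|-2\varepsilon_*-1$. Thus

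$$0\ge\mathcal L_j(\delta_j)-\mathcal L_j(0)\ge\|t\|_1/2-M(2\varepsilon_*+1).$$

Also $\varepsilon_*^{J\nu}\le\sum_{|I'|=J}\prod_{i\in I'}|\varepsilon_i|^\nu$, whose mean is at most $(ME|\varepsilon|^\nu)^J$. Since $J\nu\ge4$, the claim follows. ∎

**Lemma 2.** *Let the $z_i$ be i.i.d., independent of the errors, with $Ez_iz_i^\top=I$ and bounded sub-Gaussian norm. Suppose $d/M\to0$. There is an event $\mathcal G$ of probability at least $1-Ce^{-cM}$ on which, for all $0\le j\le M$:*

*(a) $(M/4)I\preceq\sum_{i\ne j}z_iz_i^\top\preceq2MI$;*

*(b) $\nabla^2\mathcal L_j\succeq c_1MI$ on the unit ball, for a constant $c_1>0$;*

*(c) $\|\delta_j\|\le\|\nabla\mathcal L_j(0)\|/(c_1M)\le1/2$.*

*The event $\mathcal G_j$ that (b) and (c) hold for a given $j$ does not involve observation $j$, and $E\mathbf 1_{\mathcal G_j}\|\delta_j\|^2\le Cd/M$.*

*Proof.* By [20, Theorem 5.39], a matrix of $r$ such rows has all singular values within $C\sqrt d+t$ of $\sqrt r$, with probability at least $1-2e^{-ct^2}$. A fixed set of at least $M/2$ rows therefore has Gram matrix between $(M/4)I$ and $2MI$, except with probability $2e^{-c_2M}$.

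Choose $\epsilon\in(0,1/2)$ so that at most $e^{c_2M/2}$ sets have at least $(1-\epsilon)M$ rows. A union bound covers all these sets and gives (a).

Choose $B$ with $2/B^2\le\epsilon/3$ and $P(|\varepsilon|>B)\le\epsilon/6$. Except with exponentially small probability, at most $\epsilon M/3$ errors exceed $B$ in absolute value. For any $\|\theta\|\le1$, part (a) shows that at most $\epsilon M/3$ rows have $|z_i^\top\theta|>B$. Deleting these two sets of rows and row $j$ gives (b), with $c_1=\chi'(2B)/4$.

The gradient $\nabla\mathcal L_j(0)$ is a sum of independent centred sub-Gaussian vectors. Hoeffding's inequality on a $1/2$-net of size $5^d$ bounds its norm by $c_1M/2$ for all $j$, except with exponentially small probability. For unit $v$ and $0\le r\le1$, part (b) gives

$$v^\top\nabla\mathcal L_j(rv)\ge c_1Mr-\|\nabla\mathcal L_j(0)\|.$$

Convexity now yields (c). The last assertion follows from $E\|\nabla\mathcal L_j(0)\|^2\le Md$. ∎

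**Conventions for one machine.** We analyse Steps 2–4 run with the true set $S$. This agrees with the algorithm on $\{\hat S_1=S\}$. Let $\mathcal D$ be the event that this design passes the check.

The fits are affine equivariant, so we replace $X_S$ by $x$ and $\beta_S^*$ by $\Sigma^{1/2}\beta_S^*$, keeping the event $\mathcal D$ unchanged. The rows $z_i$ then satisfy the assumptions of Lemma 2, with $d=Ks+1$ and a sub-Gaussian constant independent of $K$. Condition 3 gives

$$d/m_0\le CK^3s/n\to0,\qquad Km/n\to1,\qquad m\ge m_0\ge n^{9/11}$$

for large $n$. Let $\mathcal G$ be the event of Lemma 2 for the rows in $\mathcal P$. Let $\mathcal G'$ be the event that (a) holds for the rows in $\mathcal Q$.

On $\mathcal G\cap\mathcal G'$, the eigenvalue check is passed, because a centred Gram matrix is a Schur complement of the full one. The leverages are at most

$$4\max_{i\in\mathcal P}\|z_i\|^2/m_0=O_p\{(d+\log n)/m_0\}=o_p(1/K).$$

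Hence $P(\mathcal D)\to1$.

On $\mathcal D$, the standardized centred Gram matrices are at least $n^{-2\zeta}I$. The inverses of both full Gram matrices therefore have norm at most $Cn^{2\zeta}(1+\max_i\|z_i\|^2)$. Suppose $\Xi\ge0$ is bounded by $1+\sum_j\|\delta_j\|^2$ times a fixed polynomial in $n$, $\max_i\|z_i\|$ and $\|\Omega^{-1}\|$. Lemma 1 gives $E\mathbf 1_{\mathcal D}\Xi^2\le n^C$, so Cauchy–Schwarz gives

$$E\,\mathbf 1_{\mathcal D\setminus(\mathcal G\cap\mathcal G')}\Xi\le n^Ce^{-cm_0}. \tag{6}$$

This is smaller than every power of $1/n$.

The next lemma controls the variance of the one-step remainder. Its mean may be much larger than $n^{-1/2}$, but the mean cancels in (3).

**Lemma 3.** *Use in (4) a fixed $C^2$ function $\phi$ with $|\phi|,|\phi'|,|\phi''|\le K$. Put $\kappa=1-E_F\phi'$ and*

$$r=T(\boldsymbol\varepsilon)-\Omega^{-1}\sum_{i\in\mathcal Q}z_i\phi(\varepsilon_i).$$

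*Under Conditions 1–3, every fixed unit vector $v$ satisfies*

$$E\{\mathbf 1_{\mathcal D}\operatorname{Var}(v^\top r\mid Z)\}\le\frac C{m_0}\Big(\kappa^2+\frac{K^2d}{m_0}\Big).$$

*Proof.* *(I) Reduction to the initial fit.* Put $w_i=v^\top\Omega^{-1}z_i$ for $i\in\mathcal Q$. Since $\sum_{\mathcal Q}w_iz_i=v$,

$$v^\top r=\sum_{i\in\mathcal Q}w_i\{\phi(\varepsilon_i-z_i^\top\delta_0)-\phi(\varepsilon_i)+z_i^\top\delta_0\}.$$

Given $Z$ and the errors in $\mathcal P$, its mean is $g(\delta_0)$, where

$$g(\theta)=\sum_{i\in\mathcal Q}w_iR(z_i^\top\theta),\qquad R(t)=E\phi(\varepsilon-t)-E\phi(\varepsilon)+t.$$

Here $R'(0)=\kappa$, $|R'|\le2K$ and $|R''|\le K$.

The Efron–Stein inequality [3, Theorem 3.1] bounds the variance of a function $U$ of independent variables by $\sum_jE(U-U_j)^2$, for any $U_j$ not depending on variable $j$. With the law of total variance, it gives

$$\operatorname{Var}(v^\top r\mid Z)\le E\Big[K^2\sum_{i\in\mathcal Q}w_i^2(z_i^\top\delta_0)^2+\sum_{j\in\mathcal P}\{g(\delta_0)-g(\delta_j)\}^2\,\Big|\,Z\Big]. \tag{7}$$

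By (6), it suffices to bound the expectation of the bracket on $\mathcal G\cap\mathcal G'$.

*(II) The rows in $\mathcal Q$.* On $\mathcal G'$ we have $\sum w_i^2\le4/m$ and

$$\|\nabla g(\theta)\|^2\le2m\sum_{i\in\mathcal Q}w_i^2R'(z_i^\top\theta)^2\le CK^2. \tag{8}$$

The Sherman–Morrison formula gives $|w_i|\le|v^\top(\Omega-z_iz_i^\top)^{-1}z_i|$. The matrix $\Omega-z_iz_i^\top$ is independent of $z_i$, and on $\mathcal G'$ it is at least $(m/4)I$. Bounded fourth moments and (8) therefore give, for fixed $\theta$,

$$E\mathbf 1_{\mathcal G'}\sum_{i\in\mathcal Q}w_i^2(z_i^\top\theta)^2\le\frac{C\|\theta\|^2}m,\qquad E\mathbf 1_{\mathcal G'}\|\nabla g(\theta)\|^2\le C(\kappa^2+K^2\|\theta\|^2). \tag{9}$$

The $\delta_j$ and $\mathcal G_j$ are independent of the rows in $\mathcal Q$. By Lemma 2, the first term of (7) contributes at most $CK^2d/(mm_0)$.

*(III) Leaving out one observation.* Work on $\mathcal G\cap\mathcal G'$. For $j\in\mathcal P$, define

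$$u_j=\{\nabla^2\mathcal L_j(\delta_j)\}^{-1}z_j,\qquad \chi_j=\chi(\varepsilon_j-z_j^\top\delta_0),\qquad \theta_j=\delta_j+\chi_ju_j.$$

Since $\|u_j\|\le Cm_0^{-1/2}$, the point $\theta_j$ lies in the unit ball. The first-order conditions give $\nabla\mathcal L_j(\delta_0)=\chi_jz_j$ and $\nabla\mathcal L_j(\delta_j)=0$. Taylor expansion at $\delta_j$ gives

$$\nabla\mathcal L_j(\theta_j)=\chi_jz_j+\sum_{i\in\mathcal P\setminus\{j\}}z_ie_i,\qquad |e_i|\le(z_i^\top u_j)^2.$$

Parts (a) and (b) of Lemma 2 now imply

$$\|\delta_0-\theta_j\|^2\le\frac C{m_0}\sum_{i\in\mathcal P\setminus\{j\}}(z_i^\top u_j)^4.$$

Apply (8) between $\delta_0$ and $\theta_j$, and expand $g$ between $\delta_j$ and $\theta_j$. This yields

$$\{g(\delta_0)-g(\delta_j)\}^2\le C\{\nabla g(\delta_j)^\top u_j\}^2+\frac{CK^2}{m_0}\sum_{i\in\mathcal P\setminus\{j\}}(z_i^\top u_j)^4+\frac{CK^2}m\sum_{i\in\mathcal Q}(z_i^\top u_j)^4.$$

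To bound the expectation of the right side, enlarge $\mathcal G$ to $\mathcal G_j$ and integrate over $z_j$ first. On $\mathcal G_j$, any vector $t$ not depending on observation $j$ satisfies

$$E_{z_j}|t^\top u_j|^k\le C(\|t\|/m_0)^k,\qquad k=2,4.$$

Using (9) and $E\|z_i\|^4\le Cd^2$, the expectation is at most

$$\frac C{m_0^2}\Big(\kappa^2+\frac{K^2d}{m_0}\Big)+\frac{CK^2d^2}{m_0^4}.$$

Summing over the $m_0$ values of $j$ proves the lemma. ∎

**Lemma 4.** *Under Conditions 1–3, either score satisfies $|\hat\phi|,|\hat\phi'|,|\hat\phi''|\le K$ for large $n$. With $\hat\kappa=1-E_F\hat\phi'$,*

$$KE\hat\kappa^2\to0,\qquad E\{E_F(\hat\phi-\phi_*)^2\}\to0.$$

*Proof.* The three bounds hold by definition for score E. For score Q, each quantity is at most $Ch^{-3}=CK^{3/4}$.

Let $\Delta\le1$ be the supremum of $|\hat Eg-E_Fg|$ over 1-Lipschitz functions of total variation at most one. Apply Lemma 2 to the preliminary fit, with $M=n_0$ and $d=s+1$. On its event,

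$$\Delta\le\sqrt2\,\|\delta_0\|+\|F_{n_0}-F\|_\infty,$$

where $F_{n_0}$ is the empirical distribution of the true errors. The Dvoretzky–Kiefer–Wolfowitz inequality gives $E\|F_{n_0}-F\|_\infty\le Cn_0^{-1/2}$. Hence

$$K^5E\Delta\le CK^5\sqrt{Ks/n}\to0. \tag{10}$$

*Score Q.* By (10), $P(\Delta>K^{-2})=o(K^{-3})$, so this event contributes $o(1)$ to both quantities. Suppose $\Delta\le K^{-2}$.

Comparing indicators with linear ramps of width $h^2/2$, the residual distribution function $\hat F$ satisfies, for large $n$,

$$\hat F(q+h^2)\ge F(q+h^2/2)-2K^{-3/2}>\tau,$$

$$\hat F(q-h^2)\le F(q-h^2/2)+2K^{-3/2}<\tau.$$

Thus $|\hat q-q|\le h^2$. On the support of $\ell$ we have $F(u)=\tau+f(q)(u-q)+o(h)$. Therefore

$$E_F\ell=-\int\ell'(u)F(u)\,du=f(q)+o(1).$$

Also $|\hat E\ell-E_F\ell|\le Ch^{-2}\Delta\le CK^{-3/2}$, so $|\hat\kappa|\le CK^{-3/2}$. Finally, $\hat\phi$ is bounded by a constant and equals $\{1+o(1)\}\phi_*$ outside $[q-2h,q+2h]$. This interval has probability $o(1)$, which proves both claims.

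*Score E.* Let $\mathcal J(\phi)$ be (5) with $E_F$ in place of $\hat E$. On $\Phi_K$, the two criteria differ by at most $CK^5\Delta$.

Huber's characterization [13, Theorem 4.2] states that $\mathcal I(F)=\sup(E_F\phi')^2/E_F\phi^2$ over compactly supported $C^1$ functions with $E_F\phi^2>0$. After smoothing and rescaling,

$$\sigma^2=\inf\{E_F\phi^2:\phi\in C_c^2,\ E_F\phi'=1\}<\infty.$$

Each function in this set eventually belongs to $\Phi_K$. So (10) gives $\limsup E\mathcal J(\hat\phi)\le\sigma^2$, and in particular $E\hat\kappa^2=O(K^{-2})$.

Integration by parts gives $E_F(\hat\phi\phi_*)=\sigma^2E_F\hat\phi'$, an identity that is trivial when $\sigma=0$. Hence

$$0\le E_F(\hat\phi-\phi_*)^2\le\mathcal J(\hat\phi)-\sigma^2+2\sigma^2\hat\kappa.$$

Taking expectations completes the proof. ∎

### A.2 Proofs of Theorems

**Proof of Theorem 2.** Condition 4 and $P(\mathcal D)\to1$ give $EW_1\to1$. Work in standardized coordinates, fix a unit vector $a$, and put $a_k=B_k^\top a$. Then

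$$\sum_ka_k=0,\qquad \sum_k\|a_k\|^2=\frac1{K-1}.$$

Let $r_k$ be the remainder of Lemma 3 for group $k$. By (3), $a^\top(\tilde\beta-\beta_S^*)=D_1+D_2+D_3$, where

$$D_1=\sum_ka_k^\top r_k,\qquad D_2=\sum_ka_k^\top\Omega^{-1}\sum_{i\in\mathcal Q}z_i(\hat\phi-\phi_*)(\varepsilon_{ki}),$$

$$D_3=\sum_ka_k^\top\Omega^{-1}\sum_{i\in\mathcal Q}z_i\phi_*(\varepsilon_{ki}).$$

Given $Z$ and $\hat\phi$, the error vectors of the groups are i.i.d. Each of the three terms thus has conditional mean zero, and its conditional variance is a sum over groups. Moreover, $\hat\phi$ is independent of $Z$. Lemmas 3 and 4 and (6) give

$$E\mathbf 1_{\mathcal D}D_1^2\le\frac C{Km_0}\Big(E\hat\kappa^2+\frac{K^2d}{m_0}\Big)\le\frac Cn\Big(KE\hat\kappa^2+\frac{K^6s}n\Big)=o(1/n),$$

$$E\mathbf 1_{\mathcal D}D_2^2\le\frac C{Km}E\{E_F(\hat\phi-\phi_*)^2\}=o(1/n).$$

For $D_3$, put $a_k^\circ=\Pi_k^\top a/K$ and

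$$D_4=\frac1{Km}\sum_k\sum_{i\in\mathcal Q}a^\top x_{ki}\phi_*(\varepsilon_{ki}).$$

Given $Z$, the second moment of $D_3-D_4$ is at most

$$\sigma^2\|\Omega^{-1}\|\sum_k\|a_k-(\Omega/m)a_k^\circ\|^2.$$

We have $\sum_k\|a_k-a_k^\circ\|^2=1/\{K(K-1)\}$ and $E\|(I-\Omega/m)a_k^\circ\|^2\le Cd/(K^2m)$. Using (6) again,

$$E\mathbf 1_{\mathcal D}(D_3-D_4)^2\le\frac C{Km}\Big(\frac1K+\frac dm\Big)=o(1/n).$$

The variable $D_4$ averages $Km$ of the $n$ terms in $a^\top\xi_1$. Therefore

$$E(D_4-a^\top\xi_1)^2=\sigma^2\{(Km)^{-1}-n^{-1}\}=o(1/n).$$

Since $W_1\le\mathbf 1_{\mathcal D}$, it remains to bound $E(1-W_1)(a^\top\xi_1)^2$. Split $\phi_*$ into a bounded centred function and a centred function of variance at most $\epsilon$. The first part of $\sqrt n\,a^\top\xi_1$ has a bounded fourth moment. Thus

$$nE(1-W_1)(a^\top\xi_1)^2\le C_\epsilon P(W_1=0)^{1/2}+2\epsilon.$$

Let $n\to\infty$ and then $\epsilon\to0$. All bounds are uniform in $a$, so the mean-square claim follows. In particular $\eta_1$ is integrable, and Theorem 1 gives $E\eta_1=0$. ∎

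**Proof of Theorem 4.** We use the conditioning argument of Godambe [10]. Write $X_i$ for the active covariates and put $\Psi=W_1a^\top(U_1-\beta_S^*)$, with $a\ne0$. Consistency and the law of large numbers force $E\Psi=0$ throughout the open set. The central limit theorem then gives the limiting variance $nE\Psi^2/(EW_1)^2$.

Let $H=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top$ and $V=(\bar X,H)$. For fixed $(\alpha,\beta_S^*)$, the statistic $V$ is complete and sufficient for $(\mu,\Sigma)$. Hence $E\{g(V)\Psi\}=0$ for every bounded $g$.

Differentiate this identity in $(\alpha,\beta_S^*)$. This is permitted because the Gaussian likelihood ratio is differentiable in $L^2$. We obtain

$$E\Big(\Psi\sum_i\varepsilon_i\,\Big|\,V\Big)=0,\qquad E\Big(\Psi\sum_iX_i\varepsilon_i\,\Big|\,V\Big)=aE(W_1\mid V).$$

Define

$$\Gamma=\frac{a^\top H^{-1}\sum_i(X_i-\bar X)\varepsilon_i}{a^\top H^{-1}a}.$$

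Then $E\Psi\Gamma=EW_1$ and $E\Gamma^2=E(a^\top H^{-1}a)^{-1}$. The matrix $H$ is Wishart with $n-1$ degrees of freedom, so $a^\top\Sigma^{-1}a/(a^\top H^{-1}a)$ is chi-squared with $n-s$ degrees of freedom. Thus $E\Gamma^2=(n-s)/(a^\top\Sigma^{-1}a)$, and Cauchy–Schwarz gives the result. ∎

**Proof of Proposition 1.** This is the standard convexity argument for Lipschitz losses [19]. Centre $X$, put $z=(1,X^\top)^\top$, and let $\theta$ denote the parameter error.

The function $t\mapsto E\{\rho(\varepsilon-t)-\rho(\varepsilon)\}$ has zero derivative at zero and a positive continuous second derivative. It is therefore at least $ct^2/(1+|t|)$. By Cauchy–Schwarz, the population excess loss for $\|\theta\|\le1$ is at least

$$c\,\frac{\{E(z^\top\theta)^2\}^2}{E\{(z^\top\theta)^2(1+|z^\top\theta|)\}}\ge c'\|\theta\|^2.$$

Put $r=C_1\lambda\sqrt{s+1}=o(1)$ and $B=4r\sqrt{s+1}$. By symmetrization and contraction [3, Chapter 11], the supremum over $\|\theta\|_1\le B$ of the absolute centred empirical excess loss has mean at most $CB\sqrt{(\log p)/n_0}=o(\lambda B)$. With probability tending to one, the penalized excess objective on $\{\|\theta\|\le r,\ \|\theta\|_1\le B\}$ is therefore at least

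$$c'\|\theta\|^2-\lambda B/4+\lambda\big(\|\theta\|_1-2\sqrt{s+1}\,\|\theta\|\big).$$

This is positive when $\|\theta\|_1=B$. It is also positive when $\|\theta\|=r$, provided $C_1>3/c'$. By convexity, every minimizer has $\|\theta\|\le r=o(t_n)$, so thresholding at $t_n$ recovers $S$. ∎
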